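# A SHORT CONVERGENCE PROOF FOR DESCENT MODIFIED CONJUGATE GRADIENT METHODS IN VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract** Yahaya, Arzuka and Isyaku stated a global convergence theorem for a modified Fletcher–Reeves (FR) method in vector optimization, with variants for the conjugate descent (CD) and Dai–Yuan (DY) parameters. We prove the FR and CD theorems by one short, self-contained argument. We assume that the Jacobian is Lipschitz on the initial level set and that nonincreasing sequences of objective values on that set are bounded below. Then, along every infinite run of strong Wolfe steps in descent directions, with any parameter between zero and the FR value, a subsequence of the steepest descent directions tends to zero. Two examples show that the FR method can lose descent and that the DY variant of the theorem is false as stated.

**MSC:** 90C29; 90C52; 90C30; 49M37

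**Keywords:** Conjugate gradient method; global convergence; strong Wolfe conditions; vector optimization

## 1. Introduction

Conjugate gradient (CG) methods were brought to vector optimization by Lucambio Pérez and Prudente [8], who built on the steepest descent method of Drummond and Svaiter [5]. The problem is

$$\text{Minimize}_Q\ F(z),\qquad z\in\mathbb R^n,$$

where $F:\mathbb R^n\to\mathbb R^m$ is $C^1$ with Jacobian $JF$. The cone $Q\subset\mathbb R^m$ is closed, convex and pointed, and has interior points. We write $a\preccurlyeq_Q b$ for $b-a\in Q$.

Fix a compact set $C$ of unit vectors that generates the dual cone $Q^*$ as a convex cone. One may take all the unit vectors of $Q^*$ or, when $Q=\mathbb R^m_+$, the canonical basis. Put

$$\psi(z,d)=\max_{p\in C}\langle p,JF(z)d\rangle,\qquad u(z)=\operatorname*{argmin}_{d\in\mathbb R^n}\Big\{\psi(z,d)+\tfrac12\|d\|^2\Big\}.$$

A vector $d$ is a *descent direction* at $z$ if $\psi(z,d)<0$. The vector $u(z)$ is the *steepest descent direction*, and it vanishes exactly when there is no descent direction at $z$.

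For iterates $z_{k+1}=z_k+\alpha_kd_k$, abbreviate $u_k=u(z_k)$ and $\psi_k=\psi(z_k,\cdot)$. The FR, CD and DY parameters of [8] are

$$\beta_k^{FR}=\frac{\psi_k(u_k)}{\psi_{k-1}(u_{k-1})},\qquad \beta_k^{CD}=\frac{\psi_k(u_k)}{\psi_{k-1}(d_{k-1})},\qquad \beta_k^{DY}=\frac{-\psi_k(u_k)}{\psi_k(d_{k-1})-\psi_{k-1}(d_{k-1})}.$$

In 2023, Yahaya, Arzuka and Isyaku [10] extended the scalar method of Zhang, Zhou and Li [11] by taking $d_1=u_1$ and

$$d_k=\ell_ku_k+\beta_kd_{k-1},\qquad \ell_k=1-\beta_k\frac{\psi_k(d_{k-1})}{\psi_k(u_k)}\qquad(k\ge2).\tag{1.1}$$

Their main result, [10, Theorem 3.4], says that $\liminf\|u_k\|=0$ for $\beta_k=\beta_k^{FR}$ under strong Wolfe line searches and standard assumptions. Their Theorems 3.5 and 3.6 say the same for CD and DY. The printed proofs are incomplete. In particular, the recursion [10, (3.12)] carries a factor $3/2$, so iterating it gives an exponential bound where a linear one is needed. Other CG directions designed to ensure descent are studied in [2, 7].

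The closest earlier work is the 2026 paper of Lucambio Pérez and Prudente [9] on the unmodified FR and DY methods, in which $\ell_k=1$. They bound the inner products of $d_k$ with $u_k$ and $u_{k+1}$ by means of the decrease of $F$, assuming that $JF$ is Lipschitz on the *convex hull* of the level set. Under that assumption, the CD theorem of [10] follows from their DY theorem by the rescaling in Corollary 3.5(b) below. Their results do not cover (1.1) with the FR parameter, where $\ell_k$ can be negative and has no a priori upper bound. We know of no earlier complete proof for that case.

We prove Theorems 3.4 and 3.5 of [10] together, under assumptions weaker than those made there. We use the estimate of [9], which we reprove and adapt so that no convexity is needed. The rest is one observation: after division by $\|u_k\|^2$, the recursion (1.1) splits into a side that belongs to step $k$ and a side that belongs to step $k-1$. If convergence fails, squaring the two sides shows that the normalized directions are *bounded*, and a contradiction follows at once. Unlike the arguments in [9, 10], this needs no growth rate for the directions and no comparison with the harmonic series. It also needs no bound on $\ell_k$ and no sufficient descent hypothesis. We do not prove Theorem 3.6 of [10], because it is false.

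Several devices are classical. The normalization by $\|u_k\|^2$ is used in [1, 11], and parameters bounded by $\beta_k^{FR}$ are studied in [6]. Moving the steepest descent term to the left before squaring comes from [4]. Avoiding sufficient descent by looking at two consecutive iterations comes from [3].

Section 2 collects the basic facts, Section 3 contains the proof, Section 4 gives the two examples, and Section 5 concludes.

## 2. Preliminaries

The function $\psi(z,\cdot)$ is sublinear, and

$$|\psi(z,d)-\psi(z',d)|\le\|JF(z)-JF(z')\|\,\|d\|.$$

A vector $y$ lies in $Q$ if and only if $\langle p,y\rangle\ge0$ for all $p\in C$. Since $Q$ is pointed, it follows that $C$ spans $\mathbb R^m$.

**Definition 2.1.** [8] Fix $0<\rho<\sigma<1$ and $e\in Q$ with $0<\langle p,e\rangle\le1$ for all $p\in C$. A *strong Wolfe step* along a descent direction $d$ at $z$ is a number $\alpha>0$ such that

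$$F(z+\alpha d)\preccurlyeq_Q F(z)+\rho\alpha\psi(z,d)e,\tag{2.1}$$

$$|\psi(z+\alpha d,d)|\le\sigma|\psi(z,d)|.\tag{2.2}$$

The next facts are standard [5].

**Lemma 2.2.** *For all $z$ and $d$, with $u=u(z)$,*

$$\psi(z,u)=-\|u\|^2,\qquad \langle u,d\rangle\ge-\psi(z,d),\qquad |\langle u,d\rangle|\le\|JF(z)d\|.$$

*Proof.* By optimality, $-u$ is a subgradient of $\psi(z,\cdot)$ at $u$. That is, $\psi(z,d)\ge\psi(z,u)-\langle u,d-u\rangle$ for all $d$. The choices $d=0$ and $d=2u$ give the first claim, and the inequality then becomes the second. The second claim for $d$ and $-d$ gives the third. ∎

## 3. Convergence analysis

Let $\mathcal L=\{z: F(z)\preccurlyeq_Q F(z_1)\}$.

**Assumption 1.** There is $L>0$ with $\|JF(z)-JF(z')\|\le L\|z-z'\|$ for all $z,z'\in\mathcal L$.

**Assumption 2.** Every $\preccurlyeq_Q$-nonincreasing sequence in $F(\mathcal L)$ has a $\preccurlyeq_Q$-lower bound.

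The theorems of [10] require, in addition, the Lipschitz bound on an open set containing $\mathcal L$, a finitely generated cone $Q$, and the Zoutendijk condition. We need none of these.

By Assumption 1 and integration, whenever the segment $[z,z']$ lies in $\mathcal L$,

$$\|F(z')-F(z)-JF(z)(z'-z)\|\le\tfrac L2\|z'-z\|^2.\tag{3.1}$$

The following lemma holds for arbitrary descent directions. Its first term is the Zoutendijk condition of [8]. Its proof, apart from the last case, follows [9, Lemmas 4.1 and 4.2].

**Lemma 3.1.** *Let Assumptions 1 and 2 hold. Let $z_{k+1}=z_k+\alpha_kd_k$, $k\ge1$, be strong Wolfe steps along descent directions, and suppose that $\|u_k\|\ge\delta>0$ for all $k$. Put*

$$w_k=\frac{d_k}{\|d_k\|},\qquad c_k=-\psi_k(w_k)>0,\qquad x_k=\frac{u_k}{\|u_k\|^2}.$$

*Then the numbers*

$$\varepsilon_k=\frac{c_k^2}{\delta^2}+2c_k|\langle x_k,w_k\rangle|+2c_k|\langle x_{k+1},w_k\rangle|$$

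*have a finite sum.*

*Proof.* Let $h_k=\|z_{k+1}-z_k\|$, $D_k=\|F(z_k)-F(z_{k+1})\|$ and $\tau=\rho\min_{p\in C}\langle p,e\rangle>0$. By (2.1),

$$\langle p,F(z_k)-F(z_{k+1})\rangle\ge\tau c_kh_k>0\qquad(p\in C).\tag{3.2}$$

So all $z_k$ lie in $\mathcal L$, and by Assumption 2 the left side is summable for each $p\in C$. Hence $\sum c_kh_k<\infty$ and, since $C$ spans $\mathbb R^m$, also $\sum D_k<\infty$. By (2.2) and Assumption 1,

$$(1-\sigma)c_k\le\psi_{k+1}(w_k)-\psi_k(w_k)\le Lh_k,\tag{3.3}$$

so $\sum c_k^2<\infty$. It remains to bound $c_k|\langle x_j,w_k\rangle|$ for $k\ge2$ and $j\in\{k,k+1\}$.

Suppose first that $[z_k,z_{k+1}]\subset\mathcal L$. Lemma 2.2 and (3.1), expanded at $z_j$, give $h_k|\langle u_j,w_k\rangle|\le D_k+\frac L2h_k^2$. Multiplying by $c_k/(h_k\|u_j\|^2)$ and using (3.3), we obtain

$$c_k|\langle x_j,w_k\rangle|\le\frac{L}{\delta^2}\Big(\frac{D_k}{1-\sigma}+\frac{c_kh_k}2\Big).$$

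Otherwise, let $[z_k,\bar z]$ be the longest initial part of the segment that lies in the closed set $\mathcal L$. Then $\bar z$ is a boundary point of $\mathcal L$, so $\langle p,F(\bar z)\rangle=\langle p,F(z_1)\rangle$ for some $p\in C$. By (3.2), (3.1) and $\langle p,JF(z_k)w_k\rangle<0$,

$$\tau c_1h_1\le\langle p,F(z_1)-F(z_k)\rangle=\langle p,F(\bar z)-F(z_k)\rangle\le\tfrac L2h_k^2.$$

Thus $h_k\ge\eta:=\sqrt{2\tau c_1h_1/L}$, and $c_k|\langle x_j,w_k\rangle|\le c_k/\delta\le c_kh_k/(\delta\eta)$.

Both bounds are summable. ∎

We now recall the method of [10].

**Algorithm 1.**

- **Step 0:** Choose $z_1$, and $\rho,\sigma,e$ as in Definition 2.1. Set $k=1$.
- **Step 1:** Find $u_k$, and stop if $u_k=0$.
- **Step 2:** Take $d_1=u_1$. For $k\ge2$, choose $\beta_k$ and form $d_k$ by (1.1).
- **Step 3:** Take a strong Wolfe step $\alpha_k$ along $d_k$.
- **Step 4:** Put $z_{k+1}=z_k+\alpha_kd_k$, increase $k$ by one, and return to Step 1.

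**Remark 3.2.** As in [10, Definition 2.4], Wolfe steps are defined only along descent directions. So in an infinite run every $d_k$ is a descent direction and every $u_k$ is nonzero. If $\beta_k\ge0$ and $\ell_k\ge0$, sublinearity gives the *sufficient descent* inequality

$$\psi_k(d_k)\le\ell_k\psi_k(u_k)+\beta_k\psi_k(d_{k-1})=\psi_k(u_k)=-\|u_k\|^2.\tag{3.4}$$

It can fail when $\ell_k<0$ (Example 4.1), and we do not use it in that case.

**Theorem 3.3.** *Let Assumptions 1 and 2 hold, and let $\{z_k\}$ be an infinite sequence generated by Algorithm 1 with $0\le\beta_k\le\beta_k^{FR}$, for instance with $\beta_k=\beta_k^{FR}$. Then*

$$\liminf_{k\to\infty}\|u(z_k)\|=0.$$

*Proof.* If not, then $\|u_k\|\ge\delta>0$ for all $k$, and Lemma 3.1 applies. Keep its notation and put

$$y_k=\frac{d_k}{\|u_k\|^2},\qquad r_k=-\psi_k(y_k)=c_k\|y_k\|,\qquad b_k=\psi_k(y_{k-1}),\qquad \lambda_k=\frac{\beta_k}{\beta_k^{FR}}\in[0,1].$$

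By Lemma 2.2, $\beta_k^{FR}=\|u_k\|^2/\|u_{k-1}\|^2$. So (1.1) and (2.2) give

$$y_k-x_k=\lambda_k(y_{k-1}+b_kx_k),\qquad \ell_k=1+\lambda_kb_k,\qquad |b_k|\le r_{k-1}.\tag{3.5}$$

We claim that, for $k\ge2$,

$$(1-\varepsilon_k)\|y_k\|^2\le(1+\varepsilon_{k-1})\|y_{k-1}\|^2.\tag{3.6}$$

If $\ell_k<0$, then $\lambda_ky_{k-1}=y_k+|\ell_k|x_k$, and $\langle x_k,y_k\rangle>0$ by Lemma 2.2. Hence $\|y_k\|\le\|y_{k-1}\|$, which implies (3.6).

If $\ell_k\ge0$, then $r_k\ge1$ by (3.4), and squaring the first identity in (3.5) gives

$$\begin{aligned}
(1-\varepsilon_k)\|y_k\|^2&\le\|y_k\|^2-2r_k|\langle x_k,y_k\rangle|\le\|y_k-x_k\|^2\le\|y_{k-1}+b_kx_k\|^2\\
&\le\|y_{k-1}\|^2+2r_{k-1}|\langle x_k,y_{k-1}\rangle|+\frac{r_{k-1}^2}{\delta^2}\le(1+\varepsilon_{k-1})\|y_{k-1}\|^2.
\end{aligned}$$

This proves the claim.

Since $\sum\varepsilon_k<\infty$, (3.6) shows that $\{y_k\}$ is bounded. Since $c_k\to0$, we get $r_k=c_k\|y_k\|\to0$. But then $\ell_k\ge1-r_{k-1}>0$ for large $k$, so $r_k\ge1$ by (3.4). This is a contradiction. ∎

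**Theorem 3.4.** *Run Algorithm 1 with $0\le\beta_k\le\beta_k^{CD}$, for instance with $\beta_k=\beta_k^{CD}$. Then every direction satisfies $\psi_k(d_k)\le-\|u_k\|^2$. If Assumptions 1 and 2 hold and the run is infinite, then $\liminf_{k\to\infty}\|u(z_k)\|=0$.*

*Proof.* The inequality holds for $k=1$ by Lemma 2.2. For $k\ge2$, (2.2) gives $\ell_k\ge1-\sigma>0$, so (3.4) applies. Consequently $\beta_k^{CD}\le\beta_k^{FR}$ for all $k\ge2$, and Theorem 3.3 finishes the proof. ∎

Two statements about the DY parameter follow. Part (b) is the strong Wolfe convergence result of [9, Theorem 6.1], with the Lipschitz bound needed only on $\mathcal L$.

**Corollary 3.5.** *Under Assumptions 1 and 2, $\liminf_{k\to\infty}\|u(z_k)\|=0$ along every infinite run of either of the following methods:*

*(a) Algorithm 1 with $\beta_k=\min\{\beta_k^{DY},\beta_k^{CD}\}$, which equals $\beta_k^{DY}$ whenever $\psi_k(d_{k-1})\ge0$;*

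*(b) the unmodified DY method, that is, Algorithm 1 with $\beta_k=\beta_k^{DY}$ and with $\ell_k$ replaced by $1$.*

*Proof.* By (2.2), $\beta_k^{DY}>0$, so (a) is a case of Theorem 3.4.

For (b), consider (1.1) with $\beta_k=\beta_k^{CD}$. Put $a=-\psi_{k-1}(d_{k-1})$ and $b=\psi_k(d_{k-1})$. Then $\ell_k=(a+b)/a>0$, and

$$\frac{d_k}{\ell_k}=u_k+\frac{\|u_k\|^2}{a+b}\,d_{k-1}=u_k+\beta_k^{DY}d_{k-1}.$$

The last term is unchanged when $d_{k-1}$ is multiplied by a positive number. The Wolfe conditions depend only on the point and the displacement $\alpha d$. By induction, the iterates of (b) are therefore iterates of Algorithm 1 with the CD parameter, and Theorem 3.4 applies. ∎

## 4. Counterexamples

Both examples work for any $0<\rho<\sigma<1$. The first shows that the FR version of Algorithm 1 can break down, contrary to the descent inequality asserted in [10, (3.5)]. The unmodified FR method has a similar defect [9, Example 3.1].

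**Example 4.1.** Let $n=m=2$, $Q=\mathbb R_+^2$ and $e=(1,1)$, and let $C$ be the canonical basis. Then $u(z)$ is the point of least norm on the segment joining $-\nabla F_1(z)$ and $-\nabla F_2(z)$. Fix $N\ge2/\sigma$, take $\beta_k=\beta_k^{FR}$ and $\alpha_1=\alpha_2=1$, and prescribe the following gradients.

| | $z_1$ | $z_2$ | $z_3$ |
|---|---|---|---|
| $-\nabla F_1$ | $(1,0)$ | $(N,N)$ | $(2,2)$ |
| $-\nabla F_2$ | $(1,0)$ | $(0,2N(N+1))$ | $(0,4N)$ |

At all three points, $u_k=-\nabla F_1(z_k)$. In the notation of (3.5),

$$y_1=(1,0),\qquad b_2=0,\qquad y_2=\frac{(2N+1,\,1)}{2N},\qquad r_2=N+1,\qquad b_3=-2.$$

So both steps satisfy (2.2). Prescribe the values of $F$ at the three distinct points so that (2.1) also holds. Some smooth compactly supported $F$ has these values and gradients, and it satisfies Assumptions 1 and 2.

Now $\ell_3=-1$ and $y_3=y_2-(\frac14,\frac14)$. Hence $\langle\nabla F_2(z_3),y_3\rangle=N-2>0$, and $d_3$ is not a descent direction.

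Resetting $\beta_k$ to $0$ whenever $\ell_k<0$ prevents this failure, by (3.4), and Theorem 3.3 covers that safeguard.

The second example disproves [10, Theorem 3.6], already for one strongly convex objective.

**Example 4.2.** Let $n=2$, $m=1$, $Q=\mathbb R_+$ and $e=1$, and use (1.1) with $\beta_k=\beta_k^{DY}$. For $z=(s,t)$ and $\gamma\ge0$, let

$$F(z)=\tfrac12\|z\|^2+\tfrac\gamma2\max\{s-1,0\}^2.$$

Assumptions 1 and 2 hold, and $u(z)=-z$ on the unit disc. Since $\psi_k$ is linear, (1.1) gives $\psi_k(d_k)=-\|u_k\|^2$ at every iteration.

*The first step.* Fix $\theta\in(\rho,\sigma)$ and $z_1=(s_1,t_1)$ with $s_1>1$, $t_1\ne0$ and $\theta\|z_1\|<1$. Take $\alpha_1=1-\theta$. For $\gamma=0$ we get $z_2=\theta z_1$, and (2.1), (2.2) and $\|z_2\|<1$ all hold strictly. Fix $\gamma>0$ so small that they still hold. Then

$$\det(z_2,d_2)=\beta_2\det(z_2,d_1)=\beta_2\det(z_1,d_1)=\beta_2\gamma(s_1-1)t_1.$$

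Here $\det(z_2,d_1)\ne0$ forces $z_2\ne0$, so $\beta_2>0$ and $\det(z_2,d_2)\ne0$.

*The later steps.* Suppose that $k\ge2$ and $0<\|z_k\|<1$. Put $X_k=|\det(z_k,d_k)|/\|z_k\|^2$. Since $\langle z_k,d_k\rangle=-\|z_k\|^2$, we have $\|d_k\|^2=(1+X_k^2)\|z_k\|^2$. The step $\alpha_k=(1-\sigma)/(1+X_k^2)$ gives

$$\langle z_{k+1},d_k\rangle=-\sigma\|z_k\|^2,\qquad \|z_{k+1}\|^2=\big(1-(1+\sigma)\alpha_k\big)\|z_k\|^2.\tag{4.1}$$

Thus $0<\|z_{k+1}\|<1$, condition (2.2) holds, and (2.1) holds because $\rho<(1+\sigma)/2$. Moreover,

$$\beta_{k+1}=\frac{\|z_{k+1}\|^2}{(1-\sigma)\|z_k\|^2}>0,\qquad \det(z_{k+1},d_{k+1})=\beta_{k+1}\det(z_k,d_k).$$

Therefore $X_{k+1}=X_k/(1-\sigma)$. As $X_2>0$, it follows that $\sum\alpha_k<\infty$. By (4.1), $\|u_k\|=\|z_k\|$ decreases to a positive limit.

The Zoutendijk condition also holds, since its terms for $k\ge2$ are

$$\frac{\psi_k(d_k)^2}{\|d_k\|^2}=\frac{\|z_k\|^2}{1+X_k^2}.$$

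So every hypothesis of [10, Theorem 3.6] is satisfied, and its conclusion fails.

## 5. Closing Remarks

Under Assumptions 1 and 2, the FR and CD convergence theorems of [10] both follow from inequality (3.6), for all $0<\rho<\sigma<1$. With the CD parameter, descent is automatic. With the FR parameter, the theorem applies to every infinite run, and a restart removes the possible loss of descent. The DY theorem of [10] is false, but it becomes true if the parameter is capped at $\beta_k^{CD}$ or if $\ell_k$ is replaced by $1$.

## References

[1] M. Al-Baali, Descent property and global convergence of the Fletcher–Reeves method with inexact line search. IMA Journal of Numerical Analysis, 5(1)(1985) 121–124.

[2] M. Berkemeier, K. Sonntag, S. Peitz, New nonlinear conjugate gradient methods with guaranteed descent for multi-objective optimization. Preprint, Optimization Online, 2024.

[3] Y.H. Dai, J. Han, G. Liu, D. Sun, H. Yin, Y.X. Yuan, Convergence properties of nonlinear conjugate gradient methods. SIAM Journal on Optimization, 10(2)(1999) 345–358.

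[4] Y.H. Dai, Y.X. Yuan, A nonlinear conjugate gradient method with a strong global convergence property. SIAM Journal on Optimization, 10(1)(1999) 177–182.

[5] L.M.G. Drummond, B.F. Svaiter, A steepest descent method for vector optimization. Journal of Computational and Applied Mathematics, 175(2)(2005) 395–414.

[6] J.C. Gilbert, J. Nocedal, Global convergence properties of conjugate gradient methods for optimization. SIAM Journal on Optimization, 2(1)(1992) 21–42.

[7] G. Lin, S. Du, A three-term Polak–Ribière–Polyak conjugate gradient method for vector optimization. arXiv:2505.08408, 2025.

[8] L.R. Lucambio Pérez, L.F. Prudente, Nonlinear conjugate gradient methods for vector optimization. SIAM Journal on Optimization, 28(3)(2018) 2690–2720.

[9] L.R. Lucambio Pérez, L.F. Prudente, On the Fletcher–Reeves and Dai–Yuan conjugate gradient methods for vector optimization. arXiv:2611.37617, 2026.

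[10] J. Yahaya, I. Arzuka, M. Isyaku, Descent modified conjugate gradient methods for vector optimization problems. Bangmod International Journal of Mathematical & Computational Science, 9(2023) 72–91.

[11] L. Zhang, W. Zhou, D. Li, Global convergence of a modified Fletcher–Reeves conjugate gradient method with Armijo-type line search. Numerische Mathematik, 104(4)(2006) 561–572.
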